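# Growth Causes Aliasing in Several Variables: A Sharp Lattice Sampling Bound for Symmetric Convex Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** For signals of one variable, the Koopman sampling theorem of Zeng, Liu and Yuan gives a sampling bound that depends on the oscillation frequencies and not on the exponential growth rates. We show that this principle fails in two or more variables. Consider generator-bounded signals on $\mathbb R^d$ whose Koopman spectrum has imaginary part in a bounded, open, symmetric convex band. Exact samples on a lattice determine all such signals if and only if the band fits into a parallelepiped that tiles space by the reciprocal lattice. The classical condition of non-overlapping spectral replicas is therefore insufficient. For a ball of radius $c$, every lattice needs density at least $(c/\pi)^d$, and hexagonal sampling becomes worse than square sampling. If the band itself tiles by the reciprocal lattice and is not a parallelepiped, arbitrarily slow exponential growth already causes aliasing. For balls and other zonoids the loss is specific to lattices: periodic multigrids determine all these signals at densities arbitrarily close to the Landau rate.

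## I. INTRODUCTION

A sampling theorem tells us how many samples distinguish the signals of a given class. Zeng, Liu and Yuan [1] treat signals in a *generator-bounded space*, where the Koopman generator has a compact spectrum in the complex plane. The real part of this spectrum describes growth, and the imaginary part describes oscillation. Their sampling bound involves only the imaginary part, and they explain the extension by the principle that growth does not cause aliasing [1, Thm. 1 and Remark 2]. We ask whether this principle survives for images and spatial fields.

Two lines of earlier work bear on the question. The first concerns band-limited fields. Petersen and Middleton [2] showed that a lattice determines such a field when the replicas of its band do not overlap. This is why hexagonal sampling saves 13.4% of the samples for a circular band. Landau [3] found the necessary density for stable sampling on arbitrary sets; see [4] for further results on convex bands.

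The second line concerns entire functions of exponential type, which may grow along real directions. It begins with Carlson's theorem [5]. In several variables, Avanissian and Gay [6] treated the integer lattice with imaginary frequencies in the cube $(-\pi,\pi)^d$. Ronkin [7] and Berndtsson [8] gave sufficient density conditions for real uniqueness sets. We know of no earlier exact criterion for lattices, and of no example in which non-overlap of the replicas of a convex band fails to give uniqueness.

For bounded, open, symmetric convex bands, we prove the following.

1. If the lattice is below the Nyquist rate along each of its lines, then *every* exponentially bounded array is the sample array of a signal with frequencies in the band (Theorem 1). For $d\ge2$, this can happen although the replicas are disjoint.
2. A lattice is free of aliasing for all growth rates exactly when the band fits into a parallelepiped that tiles by the reciprocal lattice (Theorem 2).
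3. If the band itself tiles by the reciprocal lattice, then either it is a parallelepiped and no growth rate causes aliasing, or every positive growth rate does (Theorem 3).
4. For zonoid bands, periodic sets approach the Landau rate for all growth rates at once (Theorem 4 and Corollary 2).

The sufficiency half of Theorem 2 is an iteration of Carlson's theorem. The main contribution is the existence of the aliases. It comes from a failure of polynomial approximation in several complex variables, of the kind that Kallin [9] found for three disjoint convex sets. The sets in Theorem 4 are the multigrids of de Bruijn [10]. Planar sets of this type were used for Paley–Wiener spaces by Lyubarskii and Rashkovskii [11].

Section II collects the tools. Section III proves the sampling bound for lattices, and Section IV treats the critical density. Section V studies multigrids, and Section VI works out the planar examples.

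### A. Notation

A *band* is a nonempty, bounded, open convex set $\Omega=-\Omega\subset\mathbb R^d$. Its support function $h(x)=\sup_{\omega\in\Omega}\omega\cdot x$ is a norm. The Euclidean norm is $|\cdot|$, its closed unit ball is $B$, and the dot product is bilinear. Points of $\mathbb C^d$ are written $\lambda=\alpha+i\omega$. For $a\ge0$ and $0<r<1$, put

$$K(a,r)=\{\alpha+i\omega:\ |\alpha|\le a,\ \omega\in r\overline\Omega\}.$$

Parallelepipeds are open and centered at the origin. An open set *tiles* by a lattice if its translates are disjoint and their closures cover $\mathbb R^d$.

## II. PRELIMINARY

### A. Lattice sampling and the Petersen–Middleton theorem

Let $\Lambda\subset\mathbb R^d$ be a lattice of full rank. Its reciprocal lattice is

$$\Gamma=\{\gamma:\ \gamma\cdot k\in2\pi\mathbb Z\ \text{ for all }k\in\Lambda\},$$

and its density is $D(\Lambda)=\operatorname{covol}(\Gamma)/(2\pi)^d$. Samples on $\Lambda$ determine all finite-energy signals with Fourier spectrum in $\Omega$ if and only if [2]

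$$\text{the replicas }\Omega+\gamma,\ \gamma\in\Gamma,\text{ are pairwise disjoint.}\tag{1}$$

Condition (1) forces $D(\Lambda)\ge\operatorname{vol}(\Omega)/(2\pi)^d$. The right side is called the *Landau rate*.

### B. The Koopman operators

The Koopman operators of translation are $U^xg=g(\cdot+x)$, for $x\in\mathbb R^d$. Their generators $L=(L_1,\dots,L_d)$ are the partial derivatives. When these are bounded, the *Koopman spectrum* $\sigma(L)\subset\mathbb C^d$ is their joint spectrum [12]. We use only that it is compact and that $\sigma(u\cdot L)=u\cdot\sigma(L)$ for $u\in\mathbb R^d$.

### C. Two tools from complex analysis

The first tool is a standard consequence of Carleman's formula.

**Lemma 1 (Carlson's theorem, density form [5, Ch. 9]).** *Let $f$ be an entire function of exponential type on $\mathbb C$ with $|f(iy)|\le Ce^{b|y|}$ for real $y$. If $f$ vanishes on a set of positive numbers that has density greater than $b/\pi$, then $f=0$.*

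The second uses the following facts about pseudoconvex open sets [13, Sec. 2.6], [14, Ch. II].

- An open set $O\subset\mathbb C^d$ is pseudoconvex if and only if, for each $v$, the function $-\log\delta_v$ is plurisubharmonic on $O$, with the value $-\infty$ allowed. Here $\delta_v(z)=\sup\{\rho: z+wv\in O\text{ for all }|w|<\rho\}$.
- The complement of the zero set of an entire function is pseudoconvex.
- Interiors of intersections and increasing unions of pseudoconvex sets are pseudoconvex.

Hence, for any sequence of entire functions $f_j$, the set

$$O=\bigcup_m\operatorname{int}\bigcap_{j\ge m}\{f_j\ne0\}\tag{2}$$

is pseudoconvex. It consists of the points with a neighborhood on which all but finitely many $f_j$ have no zeros.

The next lemma is a form of Hartogs' classical continuity principle.

**Lemma 2 (Propagation).** *Let $O\subset\mathbb C^d$ be pseudoconvex, let $p,e,v\in\mathbb C^d$, and let $\Delta\subset\mathbb C$ be open and connected. Suppose that for some $\delta>0$,*

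$$p+\zeta e+wv\in O\quad\text{whenever }\zeta\in\Delta,\ |w|<\delta,\ \operatorname{Re}w>0.$$

*If $p+\zeta_0e\in O$ for one $\zeta_0\in\Delta$, then $p+\zeta e\in O$ for all $\zeta\in\Delta$.*

*Proof.* Choose $0<t<\delta/2$ such that $p+\zeta_0e+wv\in O$ for $|w|<3t$. Put $\rho(\zeta)=\delta_v(p+\zeta e+tv)$. Then $\rho\ge t$ on $\Delta$ and $\rho(\zeta_0)\ge2t$. Since $-\log\rho$ is subharmonic, the maximum principle gives $\rho>t$ throughout $\Delta$. The disc $|w-t|<\rho(\zeta)$ therefore contains $w=0$. ∎

## III. THE SAMPLING THEOREM ON LATTICES

### A. Signal class

The following is the $d$-variable form of [1, Def. 2]. We make continuity of sampling explicit.

**Definition 1 (Generator-bounded space).** A *generator-bounded space* is a separable Banach space of functions on $\mathbb R^d$ with continuous point evaluations, on which $U^x=\exp(x\cdot L)$ for commuting bounded operators $L_1,\dots,L_d$.

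**Definition 2 (Signal classes and aliasing).** Let $\mathcal B_a(\Omega)$ be the set of signals that lie in some generator-bounded space with $\sigma(L)\subset K(a,r)$ for some $r<1$. Put $\mathcal B(\Omega)=\bigcup_{a\ge0}\mathcal B_a(\Omega)$. A set $X\subset\mathbb R^d$ *determines* a class if no two distinct signals of the class agree on $X$.

Thus $\mathcal B(\Omega)$ is defined by the single condition $\operatorname{Im}\sigma(L)\subset\Omega$, and $a$ bounds the growth rate.

**Lemma 3 (Growth and superposition).**

*(i) Let $g$ lie in a generator-bounded space with $\sigma(L)\subset K(a,r)$. Then $g$ extends to an entire function. For all $a'>a$ and $r'>r$, there is $C$ such that*

$$|g(x+iy)|\le C\exp\big(a'|x|+r'h(y)\big).\tag{3}$$

*(ii) If $\mu$ is a complex measure on $K(a,r)$, then $\mathcal B_a(\Omega)$ contains the signal*

$$g(x)=\int e^{\lambda\cdot x}\,d\mu(\lambda).\tag{4}$$

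*Proof.* See Appendix A. ∎

Our uniqueness proofs use only (3). They therefore apply to the difference of two signals, even if these come from different spaces.

We first record that the classical condition remains sufficient when the growth rate is small compared with the guard band.

**Proposition 1 (Slow growth).** *Assume (1), and let $r\overline\Omega+aB\subset\Omega$. Suppose that an entire function $g$ satisfies (3) for all $a'>a$ and $r'>r$, and vanishes on $\Lambda$. Then $g=0$. In particular, $\Lambda$ determines $\mathcal B_0(\Omega)$.*

*Proof.* See Appendix B. ∎

Any aliasing that occurs under (1) is consequently due to growth.

### B. Aliasing caused by growth

Along a lattice line $t\mapsto x+tk$, the frequencies fill the interval $(-h(k),h(k))$, and samples are taken at integer $t$. Every lattice line is undersampled precisely when

$$h(k)>\pi\qquad\text{for all }k\in\Lambda\setminus\{0\}.\tag{5}$$

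In one variable, (5) is the negation of (1). In several variables, both can hold, as Section VI shows. Write $W=\Omega+\Gamma$ for the union of the replicas.

**Lemma 4 (No free hyperplane).** *Under (5), every affine hyperplane in $\mathbb R^d$ meets $W$.*

*Proof.* We must show that $n\cdot W=\mathbb R$ for every $n\neq0$. We have

$$n\cdot W=(-h(n),h(n))+n\cdot\Gamma.$$

If the group $n\cdot\Gamma$ is dense, the claim follows. Otherwise $n\cdot\Gamma=s\mathbb Z$ for some $s>0$. Then $2\pi n/s\in\Lambda$, so (5) gives $h(n)>s/2$, and the claim follows again. ∎

Let $\mathcal P$ be the set of finite sums

$$F(\lambda)=\sum_{k\in\Lambda}c_ke^{k\cdot\lambda}.$$

These are the transfer functions of finite filters on $\Lambda$. They are periodic under $i\Gamma$. The key fact is that a filter which is small on the band, over a large enough range of growth rates, is small at *all* frequencies.

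**Proposition 2 (Maximum principle).** *Under (5), there are $R_0>0$ and $r<1$ such that, for all $R\ge R_0$ and $F\in\mathcal P$,*

$$\sup_{|\alpha|\le R,\ \omega\in\mathbb R^d}|F(\alpha+i\omega)|\le\max_{K(R+1,r)}|F|.\tag{6}$$

*Proof.* Suppose not. Then for each $j\ge2$, inequality (6) fails with $r_j=1-1/j$, some $R_j\ge j$, and some $F_j\in\mathcal P$. The function $F_j$ is nonconstant.

By periodicity, the left side is attained at a point $p_j=\alpha_j+i\omega_j$, with $\omega_j$ in a fixed compact set. The maximum principle gives $|\alpha_j|=R_j$. Moreover,

$$|F_j|<|F_j(p_j)|\quad\text{on }\{|\alpha|<R_j\}\ \text{ and on }\ K(R_j+1,r_j)+i\Gamma.\tag{7}$$

Pass to a subsequence with $\alpha_j/R_j\to n$ and $\omega_j\to\omega_*$. Define $O$ by (2), with

$$f_j(\lambda)=F_j(\lambda+\alpha_j)-F_j(p_j).$$

Since $f_j(i\omega_j)=0$, we have $i\omega_*\notin O$.

On any compact subset of the half-space $\{n\cdot\alpha<0\}$, we have for large $j$

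$$|\alpha+\alpha_j|^2=R_j^2+2\alpha\cdot\alpha_j+|\alpha|^2<R_j^2.$$

Every compact subset of $W$ lies in $r_j\overline\Omega+\Gamma$ for large $j$. Thus (7) gives

$$O\supset\{n\cdot\alpha<0\}\ \cup\ \{|\alpha|<1,\ \omega\in W\}.$$

By Lemma 4, there is a real vector $e\perp n$ with $\omega_*+e\in W$. Apply Lemma 2 with $p=i\omega_*$, $v=-n$ and $\Delta=\mathbb C$. Its hypothesis holds because

$$n\cdot\operatorname{Re}(p+\zeta e-wn)=-\operatorname{Re}w,$$

and $p+ie\in O$. We conclude that $i\omega_*\in O$, a contradiction. ∎

**Theorem 1 (Complete aliasing).** *Assume (5). Let $(y_k)_{k\in\Lambda}$ be any array with $|y_k|\le Ce^{b|k|}$ for some $b$ and $C$. Then some $g\in\mathcal B(\Omega)$ of the form (4) satisfies $g(k)=y_k$ for all $k\in\Lambda$. Moreover, a nonzero real signal of the form (4) vanishes on $\Lambda$.*

*Proof.* Take $R>\max(R_0,b)$, and put $K=K(R+1,r)$, with $R_0$ and $r$ from Proposition 2. For $F\in\mathcal P$, the number $c_ke^{k\cdot\alpha}$ is a Fourier coefficient of $\omega\mapsto F(\alpha+i\omega)$. Choose $\alpha=Rk/|k|$, or $\alpha=0$ if $k=0$. Then (6) gives

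$$|c_k|\le e^{-R|k|}\max_K|F|.$$

Since $R>b$, the functional $F\mapsto\sum_kc_ky_k$ is bounded in the norm of $C(K)$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\mu$ on $K$. Taking $F=e^{k\cdot\lambda}$ shows that the signal (4) satisfies $g(k)=y_k$.

For the last statement, let $g_0$ interpolate the array equal to $1$ at the origin and $0$ elsewhere. Since $K$ is invariant under conjugation, $\operatorname{Re}g_0$ also has the form (4). For a small vector $\eta\ne0$, the signal

$$g(x)=\sin(\eta\cdot x)\operatorname{Re}g_0(x)$$

has the form (4), with a measure on $K(R+1,r')$ for some $r'<1$. It vanishes on $\Lambda$. It is nonzero because $g_0(0)=1$. ∎

**Remark 1 (Why the logarithm is not enough).** The argument of [1] rests on recovering the generator from the sampled Koopman operator by a logarithm. Under (1), a single-valued logarithm still exists: for a basis $b_1,\dots,b_d$ of $\Lambda$, the map $\lambda\mapsto(e^{b_j\cdot\lambda})_j$ is injective on $\mathbb R^d+i\Omega$. In particular, finite sums of exponentials are never aliases of one another. In one variable, Runge's theorem makes the logarithm a limit of polynomials, so it can be evaluated from samples. Proposition 2 is the obstruction to this last step in several variables.

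### C. The lower bound of sampling density

We use Hajós's solution of Minkowski's conjecture [15] in the following form. If a lattice tiles $\mathbb R^d$ with the unit cube, then, after a permutation of the coordinates, it has a triangular basis matrix with unit diagonal.

**Theorem 2 (Koopman sampling theorem on lattices).** *For a band $\Omega$ and a lattice $\Lambda$, the following are equivalent.*

*(a) $\Lambda$ determines $\mathcal B(\Omega)$.*

*(b) There are a basis $b_1,\dots,b_d$ of $\Lambda$ and vectors $u_j\in b_j+\operatorname{span}_{\mathbb R}\{b_1,\dots,b_{j-1}\}$ with $h(u_j)\le\pi$ for all $j$.*

*(c) $\Omega$ is contained in a parallelepiped that tiles by $\Gamma$.*

*If they fail, a nonzero real signal of the form (4) vanishes on $\Lambda$.*

*Proof.* **(b) implies (a).** Let $g$ satisfy (3) with $r'<1$ and vanish on $\Lambda$. Put $V_j=\operatorname{span}_{\mathbb R}\{b_1,\dots,b_j\}$ and $V_0=\{0\}$.

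Suppose that $g$ vanishes on the group $\Lambda+V_{j-1}$, which contains $u_j$. For $x$ in this group, the function $\zeta\mapsto g(x+\zeta u_j)$ vanishes on $\mathbb Z$. On the imaginary axis it is $O(e^{r'\pi|\zeta|})$. By Lemma 1 it is zero, so $g$ vanishes on $\Lambda+V_j$. After $d$ steps, $g=0$.

**Failure of (b) gives an alias.** We use induction on $d$. If (5) holds, apply Theorem 1. This covers $d=1$.

Otherwise there is a primitive vector $b_1\in\Lambda$ with $h(b_1)\le\pi$. Let $P$ be the orthogonal projection onto $H=b_1^\perp$, and put

$$\Lambda'=P\Lambda,\qquad\Omega'=\Omega\cap H.\tag{8}$$

Then $\Lambda'$ is a lattice in $H$, with reciprocal lattice $\Gamma\cap H$. By the duality between subspaces and quotients of a normed space, the support function $h'$ of $\Omega'$ satisfies

$$h'(Px)=\min_{t\in\mathbb R}h(x+tb_1).$$

The pair $(\Omega',\Lambda')$ also fails (b). Indeed, suppose that $b_j'$ and $u_j'$, for $2\le j\le d$, satisfied (b) for this pair. Lift $b_j'$ to $b_j\in\Lambda$, and lift $u_j'$ to $u_j$ with $h(u_j)=h'(u_j')$. Together with $u_1=b_1$, these vectors would satisfy (b) for $(\Omega,\Lambda)$.

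By induction, a nonzero real signal $g'$ on $H$, of the form (4) for $\Omega'$, vanishes on $\Lambda'$. The same measure defines the signal $g'\circ P$ on $\mathbb R^d$, which vanishes on $\Lambda$. By Lemma 3(ii), (a) fails.

**(b) implies (c).** The band lies in

$$\Pi=\{\omega:\ |u_j\cdot\omega|<\pi\text{ for all }j\}.\tag{9}$$

Since $\det(u_1,\dots,u_d)=\det(b_1,\dots,b_d)$, the volume of $\Pi$ is $\operatorname{covol}(\Gamma)$. For $\gamma\in\Gamma\setminus\{0\}$, take the first $j$ with $b_j\cdot\gamma\neq0$. Then $|u_j\cdot\gamma|=|b_j\cdot\gamma|\ge2\pi$. So the translates of $\Pi$ are disjoint, and by volume they tile.

**(c) implies (b).** After dual linear changes of $x$ and $\omega$, the parallelepiped is $(-\pi,\pi)^d$. By Hajós's theorem, $\Gamma/2\pi$ has a triangular basis matrix with unit diagonal. So does its dual $\Lambda$. After reordering, $b_j\in e_j+\operatorname{span}\{e_1,\dots,e_{j-1}\}$, where the $e_j$ are the coordinate vectors. Take $u_j=e_j$. ∎

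**Corollary 1 (Sharp density bound).** *The least density of a lattice that determines $\mathcal B(\Omega)$ is*

$$(2\pi)^{-d}\min\{\operatorname{vol}(\Pi):\ \Pi\supset\Omega\text{ is a parallelepiped}\}.$$

*For the ball of radius $c$, it equals $(c/\pi)^d$ and is attained by the cubic lattice.*

*Proof.* The formula follows from (c), since every parallelepiped tiles by some lattice. A parallelepiped written as in (9) contains the ball exactly when $|u_j|\le\pi/c$ for all $j$. By Hadamard's inequality, its volume is then at least $(2c)^d$, with equality for the cube. ∎

**Remark 2 (The Nyquist radius of a lattice).** Let $\ell(\Lambda)$ be the minimum, over ordered bases of $\Lambda$, of the length of the longest Gram–Schmidt vector. This quantity is known in lattice cryptography [16]. For the ball of radius $c$, condition (b) reads $c\le\pi/\ell(\Lambda)$. For $d=1$, this is the Nyquist condition, in agreement with [1].

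## IV. SAMPLING AT THE CRITICAL DENSITY

The growth rate supplied by Theorem 1 may be large. When the replicas leave no open gaps, we show that it can be arbitrarily small.

**Proposition 3 (Maximum principle for polytopes).** *Assume (5). Suppose that $\overline\Omega$ is a polytope and $\overline\Omega+\Gamma=\mathbb R^d$. For any $0<R<a$, there is $r<1$ such that*

$$\sup_{|\alpha|\le R,\ \omega\in\mathbb R^d}|F(\alpha+i\omega)|\le\max_{K(a,r)}|F|\qquad\text{for all }F\in\mathcal P.$$

*Proof.* Suppose that $F_j$ violates the inequality with $r=1-1/j$. As in Proposition 2, choose maximum points $p_j$ and pass to a subsequence with $p_j\to p_*=Rn+i\omega_*$, where $|n|=1$. Define $O$ by (2), with $f_j=F_j-F_j(p_j)$. Then

$$p_*\notin O,\qquad O\supset\{|\alpha|<R\}\cup\{|\alpha|<a,\ \omega\in W\}.\tag{10}$$

By a *facet* we mean a closed facet of one of the replicas. The facets form a locally finite family with finitely many normal directions. Every point outside $W$ lies on a facet.

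Let $S$ be the union of the facets with normal $\pm n$. Let $E$ be the union of the intersections of pairs of nonparallel facets. Both sets are closed, and $E$ is a locally finite union of polytopes of dimension at most $d-2$.

Choose an open ball $A\subset\{|\alpha|<a\}$, centered at $Rn$, so small that

$$|m\cdot\alpha|<R\quad\text{for all }\alpha\in A\text{ and all unit facet normals }m\ne\pm n.$$

We apply Lemma 2 three times, always with $v=im$ and real vectors $e,m$. For $p=\alpha+i\omega$, the points in its hypothesis are

$$p+\zeta e+wv=\big[\alpha+(\operatorname{Re}\zeta)e-(\operatorname{Im}w)m\big]+i\big[\omega+(\operatorname{Im}\zeta)e+(\operatorname{Re}w)m\big].\tag{11}$$

*Step 1: $\alpha+i\omega\in O$ for $\alpha\in A$ and $\omega\notin S\cup E$.* By (10), we may assume that $\omega\notin W$. All facets through $\omega$ then lie in one hyperplane $\omega+m^\perp$, with unit normal $m\ne\pm n$. Points near $\omega$ that are off this hyperplane belong to $W$.

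Put $e=(m\cdot\alpha)m-\alpha$, so that $e\perp m$. The segment from $\alpha$ to $\alpha+e$ lies in the open ball of radius $a$, and $|\alpha+e|<R$. Take for $\Delta$ a thin neighborhood of $[0,1]$, and take $\delta$ small. By (10), the points (11) with $\operatorname{Re}w>0$ lie in $O$, and so does $p+e$. Lemma 2 gives $p\in O$.

*Step 2: the same holds for $\omega\in E\setminus S$.* Finitely many polytopes of $E$ contain $\omega$, and each has codimension at least two. Choose independent vectors $e,m$ such that the plane $\omega+\operatorname{span}\{e,m\}$ meets these polytopes only at $\omega$. All other points of the plane near $\omega$ lie outside $S\cup E$.

Take for $\Delta$ a small disc about $0$, and take $\delta$ small. By Step 1, the points (11) with $\operatorname{Re}w>0$ lie in $O$, and so does $p+\zeta_0e$ for nonreal $\zeta_0\in\Delta$. Lemma 2 gives $p\in O$.

*Step 3: $p_*\in O$.* By Lemma 4, choose $e\perp n$ with $\omega_*+e\in W$. Only finitely many facets meet a bounded set, and $n\cdot\omega$ is constant on each facet in $S$. Hence

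$$\omega_*+te+sn\notin S\qquad\text{for }-1\le t\le2\text{ and all sufficiently small }s>0.$$

Take $p=p_*$ and $m=n$. Let $\Delta$ be a thin neighborhood of the segment $[0,i]$, and take $\delta$ small. By Steps 1 and 2, the points (11) with $\operatorname{Re}w>0$ lie in $O$. Also $p_*+ie\in O$ by (10). Lemma 2 gives $p_*\in O$, contradicting (10). ∎

**Theorem 3 (Dichotomy at the critical density).** *Let the band $\Omega$ be the interior of a polytope that tiles by $\Gamma$.*

*(i) If $\Omega$ is a parallelepiped, then $\Lambda$ determines $\mathcal B(\Omega)$.*

*(ii) Otherwise, $\Lambda$ determines $\mathcal B_0(\Omega)$, but for every $a>0$ a nonzero real signal in $\mathcal B_a(\Omega)$ vanishes on $\Lambda$.*

*Proof.* Part (i) follows from Theorem 2, and the first claim of (ii) follows from Proposition 1.

A tiling parallelepiped that contains $\Omega$ has the same volume as $\Omega$, and therefore equals it. So in case (ii), condition (b) fails.

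Repeat the induction in the proof of Theorem 2, keeping the hypotheses that $\overline\Omega$ is a polytope and $\overline\Omega+\Gamma=\mathbb R^d$. These pass to the pair (8). Indeed, write $\omega\in H$ as $\omega'+\gamma$, with $\omega'\in\overline\Omega$ and $\gamma\in\Gamma$. Then

$$|b_1\cdot\gamma|=|b_1\cdot\omega'|\le\pi.$$

Hence $b_1\cdot\gamma=0$, so $\gamma\in\Gamma\cap H$ and $\omega'\in\overline\Omega\cap H=\overline{\Omega'}$.

The induction ends at a pair satisfying (5). For that pair, construct the vanishing signal as in Theorem 1, using Proposition 3 with $R=a/2$ in place of Proposition 2. Its measure is supported where $|\alpha|\le a$. ∎

By Proposition 1, the frequencies of these aliases must come arbitrarily close to the boundary of $\Omega$ as $a\to0$.

## V. SAMPLING ON MULTIGRIDS

We now show that other periodic patterns can avoid the loss in Corollary 1.

Let nonzero vectors $n_1,\dots,n_m$ span $\mathbb R^d$, and consider the hyperplanes

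$$\{x:\ n_j\cdot x=\theta_j+l\},\qquad 1\le j\le m,\ l\in\mathbb Z.$$

Choose the offsets $\theta_j$ so that the normals of the hyperplanes through any one point are linearly independent. This excludes only countably many hyperplanes in the space of offsets.

The *multigrid* $X$ is the set of points that lie on $d$ of the hyperplanes. It is a disjoint union of shifted lattices, one for each independent set of $d$ normals. By the volume formula for zonotopes [17], its density is

$$D(X)=\sum_{j_1<\dots<j_d}|\det(n_{j_1},\dots,n_{j_d})|=\frac{\operatorname{vol}(Z)}{(2\pi)^d},\qquad Z=\sum_{j=1}^m[-\pi n_j,\pi n_j].\tag{12}$$

**Theorem 4 (Multigrid sampling).** *If $\Omega\subset Z$, then $X$ determines $\mathcal B(\Omega)$.*

*Proof.* Let $g$ satisfy (3) with $r'<1$ and vanish on $X$. Call a nonempty intersection of $d-q$ of the hyperplanes a *$q$-flat*. The $0$-flats are the points of $X$, and the only $d$-flat is $\mathbb R^d$. We show by induction on $q$ that $g$ vanishes on every $q$-flat.

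Let $M$ be a $q$-flat with $q\ge1$, and let $u\neq0$ be parallel to $M$. For $x\in M$, consider the line $t\mapsto x+tu$. If $n_j\cdot u\ne0$, it crosses the $j$th family along an arithmetic progression of density $|n_j\cdot u|$. Each crossing lies on a $(q-1)$-flat, so it is a zero of $g$.

For $q=1$, these progressions are disjoint by the choice of offsets. For $q\ge2$, a common point would lie on a $(q-2)$-flat inside $M$. There are countably many such flats, so the line avoids them for almost every $x\in M$.

For these $x$, the function $\zeta\mapsto g(x+\zeta u)$ vanishes on a real set of density

$$\sum_j|n_j\cdot u|\ge\frac{h(u)}\pi>\frac{r'h(u)}\pi,$$

where the first inequality expresses $\Omega\subset Z$. By Lemma 1, this function is zero. By continuity, $g$ vanishes on $M$. ∎

A *zonoid* is a Hausdorff limit of zonotopes. Euclidean balls and all planar symmetric convex bodies are zonoids [17]. A *periodic set* is a finite union of cosets of a lattice.

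**Corollary 2 (The Landau rate).** *If $\overline\Omega$ is a zonoid, the infimum of the densities of periodic sets that determine $\mathcal B(\Omega)$ is $\operatorname{vol}(\Omega)/(2\pi)^d$.*

*Proof.* For $\varepsilon>0$, choose rational vectors $n_j$ with $\Omega\subset Z\subset(1+\varepsilon)\Omega$. The multigrid is then periodic. Theorem 4 and (12) give the upper bound.

The lower bound is the usual counting argument. Let $X$ consist of $N$ cosets of a lattice with reciprocal lattice $\Gamma_0$. If $D(X)$ is below the Landau rate, then $\operatorname{vol}(\Omega)>N\operatorname{covol}(\Gamma_0)$. Some coset of $\Gamma_0$ therefore has more than $N$ points in $\Omega$. The corresponding plane waves span a space of dimension at most $N$ on $X$, so a nontrivial combination of them vanishes there. ∎

For a ball, the least lattice density thus exceeds the infimum over periodic sets by the factor $2^d/\operatorname{vol}(B)$. This factor is $4/\pi$ in the plane and $6/\pi$ in three dimensions, and it grows faster than exponentially with $d$.

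## VI. EXAMPLES

Let $\Lambda_T$ be the hexagonal lattice with nearest-neighbor distance $T$. Its density is $2/(\sqrt3T^2)$. The open Voronoi cell $\Omega_T$ of its reciprocal lattice is a regular hexagon of inradius $2\pi/(\sqrt3T)$.

*a) Circular band.* Let $\Omega$ be the disc of radius $c$, where

$$\frac\pi T<c\le\frac{2\pi}{\sqrt3T}.$$

Both (1) and (5) hold. So $\Lambda_T$ determines every finite-energy signal with this band, yet every exponentially bounded array on $\Lambda_T$ is the sample array of a signal in $\mathcal B(\Omega)$. By Theorem 2, $\Lambda_T$ determines $\mathcal B(\Omega)$ exactly when $c\le\pi/T$.

*b) Hexagonal band.* By Theorem 3, $\Lambda_T$ fails to determine $\mathcal B_a(\Omega_T)$ for every $a>0$.

On the other hand, $\overline{\Omega_T}$ is the zonotope (12) of three vectors of length $2/(3T)$ with $n_1+n_2+n_3=0$. With offsets $(0,0,\tfrac12)$, the multigrid is the kagome pattern. It has exactly the density of $\Lambda_T$, and by Theorem 4 it determines all of $\mathcal B(\Omega_T)$.

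Table I compares the patterns for the disc.

**Table I. Required density for a disc of radius $c$, in units of $(c/\pi)^2$**

| Sampling pattern | No growth, $\mathcal B_0(\Omega)$ | Arbitrary growth, $\mathcal B(\Omega)$ |
|---|---|---|
| Square lattice | $1$ | $1$ |
| Hexagonal lattice | $\sqrt3/2\approx0.866$ | $2/\sqrt3\approx1.155$ |
| Kagome pattern | at most $\sqrt3/2$ | at most $\sqrt3/2$ |
| Periodic sets (infimum) | $\pi/4\approx0.785$ | $\pi/4\approx0.785$ |

## VII. CONCLUSIONS

The independence of the sampling bound from the growth rate does not extend to general lattices in several variables. For symmetric convex bands, it is replaced by an exact criterion: the band must fit into a parallelepiped that tiles by the reciprocal lattice. For balls, this removes the whole advantage of dense lattice packings. For tiling bands other than parallelepipeds, any positive growth rate causes aliasing. Multigrids restore the Landau rate for zonoids.

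These results concern uniqueness from exact samples and make no claim about stability under noise. The aliases are obtained by compactness and duality. We have not determined the least growth rate at which a given guard band ceases to prevent aliasing.

## APPENDIX A: PROOF OF LEMMA 3

(i) The formula $g(z)=(e^{z\cdot L}g)(0)$ defines the entire extension. For a real unit vector $u$, the spectral radius of $e^{u\cdot L}$ is at most $e^a$. Hence $\|e^{Nu\cdot L}\|<e^{Na'}$ for some positive integer $N$, and the same inequality holds for all nearby $u$. Compactness of the sphere and submultiplicativity give

$$\|e^{x\cdot L}\|\le Ce^{a'|x|}.$$

The same argument on the sphere $h(u)=1$ gives $\|e^{iy\cdot L}\|\le Ce^{r'h(y)}$. Multiplying the two bounds proves (3).

(ii) We may assume that $\mu\ne0$. Map $f\in L^2(|\mu|)$ to the function

$$x\mapsto\int e^{\lambda\cdot x}f(\lambda)\,d|\mu|(\lambda).$$

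The kernel is closed. Differentiation in $x$ shows that it is invariant under multiplication by each $\lambda_j$.

Give the range the quotient norm. It is a separable Hilbert space with continuous point evaluations, and it contains $g$. Multiplication by $\lambda_j$ induces a bounded operator $L_j$, and $U^x=e^{x\cdot L}$. Moreover,

$$\|e^{(x+iy)\cdot L}\|\le\max_{\lambda\in K(a,r)}|e^{(x+iy)\cdot\lambda}|=e^{a|x|+rh(y)}.$$

Thus every $\alpha+i\omega\in\sigma(L)$ satisfies $u\cdot\alpha\le a|u|$ and $u\cdot\omega\le rh(u)$ for all real $u$. This gives $\sigma(L)\subset K(a,r)$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

Choose $a<a'<a''$ and $r'>r$ with $r'\overline\Omega+a''B\subset\Omega$. For $t\ge1$, define the Schwartz function

$$g_t(x)=g(x)e^{-|x|^2/(2t)}.$$

Shift the contour in $\hat g_t(\xi)=\int g_t(x)e^{-i\xi\cdot x}dx$ by $iy$. Then (3) gives

$$|\hat g_t(\xi)|\le Ct^d\exp\Big(\frac{ta'^2}2+r'h(y)+\xi\cdot y+\frac{|y|^2}{2t}\Big).$$

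For $\xi\notin\Omega$, put $s=\operatorname{dist}(\xi,r'\overline\Omega)\ge a''$. There is a unit vector $u$ with $\xi\cdot u-r'h(u)=s$. Taking $y=-tsu$ yields

$$|\hat g_t(\xi)|\le Ct^de^{-t(s^2-a'^2)/2}.$$

Hence $\int_{\mathbb R^d\setminus\Omega}|\hat g_t|\to0$ as $t\to\infty$.

Since $g_t$ vanishes on $\Lambda$, Poisson summation gives $\sum_{\gamma\in\Gamma}\hat g_t(\xi+\gamma)=0$. By (1),

$$\int_\Omega|\hat g_t|\le\int_{\mathbb R^d\setminus\Omega}|\hat g_t|.$$

Therefore $\hat g_t\to0$ in $L^1$, and $g_t\to0$ uniformly. Since $g_t\to g$ pointwise, $g=0$. ∎
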